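# Lower Bounds for Cutting-Plane Learning of Neural Networks via Sign-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane learners can be applied to ReLU networks after a convex reformulation, and each cut then removes a fixed fraction of the volume. We determine how few cuts such a learner can hope to use. Consider any convex reformulation, in any dimension, whose initial center predicts zero. If its approximate centers of gravity are correct after $T$ cuts, then the target class has sign-rank $\tilde O(T^2)$, whatever the query rule. The $\ell_1$ ball attains this quadratic relation. For ellipsoids, the optimal number of cuts equals the sign-rank up to logarithmic factors. Consequently, every such reformulation needs $2^{\Omega(d)}$ cuts for networks with three neurons in dimension $d$, although $O(d^2)$ counterexamples suffice to learn them. The proof uses the slicing theorem to show that $T$ cuts can shrink only $O(T)$ directions.

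## 1 Introduction

The center-of-gravity method learns a linear classifier by maintaining a convex set of candidates and cutting it at each mistake. The volume falls geometrically. In low dimension, this quickly forces the center to be correct.

Zhang, Zhang and Pilanci (2025) carried the method over to ReLU networks. They pass to a much larger space in which predictions are linear, and prove that the volume still falls geometrically. Their guarantee does not bound the number of cuts needed for correct predictions. One might hope to obtain a good bound from a better reformulation, an initial set that favors sparse networks, or better queries. Lower bounds on the dimension of the reformulation do not exclude this, since a learner can use far fewer cuts than it has dimensions.

In this work, we bound what all of these changes can achieve together. With the same number of cuts, they can learn only classes that are linear in quadratically many fixed features, up to a logarithmic factor. We show that this limit is attained and derive exponential lower bounds for ReLU networks.

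## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B_p$ for the unit $\ell_p$ ball, $[n]=\{1,\dots,n\}$ and $(t)_+=\max(t,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Queries come from a domain $\mathcal X$. Predictions are tested on a pool $X\subseteq\mathcal X$ of $n$ points. For a class $\mathcal H\subseteq\{\pm1\}^X$, put $\Lambda=\log(en|\mathcal H|)$. The *sign-rank* $\operatorname{sr}(\mathcal H)$ is the least $r$ for which there are $\psi(x),w_h\in\mathbb R^r$ with $h(x)\langle w_h,\psi(x)\rangle>0$ for all $h\in\mathcal H$ and $x\in X$. A zero prediction counts as an error.

## 3 Preliminaries

**Convex Lifts.** A *lift* consists of a convex body $K\subset\mathbb R^D$ and a map $\phi:\mathcal X\to\mathbb R^D$. Its predictions are $f_\theta(x)=\langle\theta,\phi(x)\rangle$. A set $S$ of labeled queries leaves the region
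$$K_S=\{\theta\in K:\ yf_\theta(x)\ge0\text{ for all }(x,y)\in S\}.$$
We consider only regions of positive volume. The *bias* $b$ of the lift is defined by
$$e^{-b}=\inf_{v\in\operatorname{span}\phi(\mathcal X)}\Pr_{\theta\sim\mathrm{Unif}(K)}[\langle\theta,v\rangle\ge0].$$
If the center of gravity of $K$ predicts zero everywhere, Grünbaum's inequality gives $b\le1$. This includes the unit ball of every norm.

**Centers and Certificates.** Let a region have center of gravity $\bar\theta$ and covariance $\Sigma$, and let $0<\eta\le1/4$. An *$\eta$-center* is a point $\bar\theta+\Sigma^{1/2}z$ with $|z|\le\eta$. Such points are what sampling computes. A cut at an error of an $\eta$-center retains at most a fraction $1-1/e+\eta$ of the volume (Bertsimas and Vempala, 2004). In particular, $\eta$-centers are interior points.

Let $S$ agree with $h$ at its pool points. We call $S$ an *$\eta$-certificate* for $h$ if every $\eta$-center of $K_S$ predicts $h$ on $X$. Equivalently, for $\theta$ uniform in $K_S$,
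$$h(x)\,\mathbb Ef_\theta(x)>\eta\sqrt{\operatorname{Var}f_\theta(x)}\qquad\text{for all }x\in X.\tag{1}$$
The *cut complexity* $T_\eta$ is the least $T$ such that every $h\in\mathcal H$ has a certificate of size at most $T$.

Thus, for some target, every region reachable with fewer than $T_\eta$ cuts has an incorrect $\eta$-center. This holds even if the query rule knows the target.

**Cutting Planes with ReLU Models (Zhang et al., 2025).** The two-layer lift of that paper starts from $\mathcal B_2$ and predicts
$$f_\theta(x)=\sum_{i=1}^P D_i(x)\langle x,u_i-u_i'\rangle,\tag{2}$$
where the $D_i(x)\in\{0,1\}$ are activation patterns. It also has activation constraints
$$(2D_i(x)-1)\langle x,u_i\rangle\ge0,\qquad(2D_i(x)-1)\langle x,u_i'\rangle\ge0.\tag{3}$$
Suppose these constraints are omitted or imposed in advance, with volume taken in the span of the resulting set. Exchanging $u$ and $u'$ preserves this set and negates $f_\theta$, so $b=\log2$. The same holds for the deep lift in their Theorem 4.2. Their Algorithm 2 adds (3) one query at a time, which we treat in Section 6.2.

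**Cutting Planes with Arbitrary Lifts (This Work).** Fix a small constant $\eta$ and ignore logarithmic factors. The best centered ellipsoid has cut complexity $\operatorname{sr}(\mathcal H)$. No lift of bounded bias does better than $\sqrt{\operatorname{sr}(\mathcal H)}$, and for some classes $\mathcal B_1$ achieves this.

**Outline.** Section 4 gives the geometric step. Section 5 states the main bounds and their sharpness, and Section 6 applies them to networks. Section 7 shows that the dependence on $\eta$ and $b$ cannot be dropped. Section 8 concludes.

## 4 Key Observation: $T$ Cuts Shrink Only $O(T)$ Directions

Two cuts can already leave an arbitrarily small fraction of the volume. Nevertheless, the number of cuts controls the first two moments of the remaining region, independently of its volume and dimension.

**Theorem 4.1.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Let $\mu$ be a log-concave probability measure on $\mathbb R^D$ with identity covariance. Suppose every halfspace with the origin on its boundary has mass at least $e^{-b}$. Let $\nu$ be $\mu$ conditioned on an intersection of at most $T$ such halfspaces, and put $\tau=T+\lceil b\rceil$. Then:*

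1. *The mean of $\nu$ has norm at most $13\tau$.*
2. *Fewer than $2\tau$ eigenvalues of $\operatorname{Cov}(\nu)$ are below $\varepsilon^2$.*

*Proof.* See Appendix C.1.

Let $W$ be the span of the exceptional eigenvectors. Then
$$\operatorname{Var}_\nu\langle\theta,v\rangle\ge\varepsilon^2\operatorname{dist}(v,W)^2\qquad\text{for all }v.\tag{4}$$
Together with (1), this gives a margin relative to the distance from a small subspace. The subspace depends on the target, and the ordinary margin may be arbitrarily small. Even so, one projection works for all targets.

**Lemma 4.2.** *Let $0<\gamma\le1$. Suppose each $h\in\mathcal H$ has a vector $|\theta_h|\le1$ and a subspace $W_h$ of dimension at most $r$ such that*
$$h(x)\langle\theta_h,\phi(x)\rangle>\gamma\operatorname{dist}(\phi(x),W_h)\qquad\text{for all }x\in X.$$
*Then $\operatorname{sr}(\mathcal H)\le r+5\Lambda/\gamma^2$.*

*Proof.* See Appendix C.2.

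## 5 Bounding the Number of Cuts via Sign-Rank

**Theorem 5.1 (Lower Bound for Every Lift).** *For every class and every lift,*
$$T_\eta+b\ \ge\ c\,\eta\sqrt{\operatorname{sr}(\mathcal H)/\Lambda}.$$
*If $K$ is an ellipsoid centered at the origin, then $T_\eta\ge\eta^2\operatorname{sr}(\mathcal H)/(6\Lambda)$.*

*Proof.* See Appendix D.1.

The bound also applies when the error in the center comes from ordinary sampling.

**Corollary 5.2 (Sampled Centers).** *Suppose a learner makes at most $T$ cuts and returns the average of $M$ fresh independent uniform points of $K_S$. If, for every target, it is correct on $X$ with probability at least $3/4$, then*
$$M(T+b)^2\ge c\operatorname{sr}(\mathcal H)/\Lambda.$$

*Proof.* See Appendix D.2.

Both powers of the sign-rank in Theorem 5.1 are optimal.

**Theorem 5.3 (Sharpness).**

1. *Every class of sign-rank $r$ has a lift with $K=\mathcal B_2$ and $T_{1/4}\le Cr\log(2r)$.*
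2. *For integers $t\ge32$ and $N\ge t^2$, there is a class of $N$ targets on $N(t+1)$ points with sign-rank at least $cN$. It has a lift with $K=\mathcal B_1$ and $T_\eta\le t$ for all $\eta\le ct/\sqrt N$.*

*In both parts, the certificates consist of correctly labeled pool points.*

*Proof.* See Appendix D.3.

Part 2 matches the first bound of Theorem 5.1 in both $\eta$ and the sign-rank, up to the factor $\sqrt\Lambda$. For $N=t^2$ and small constant $\eta$, the $\ell_1$ ball uses $t$ cuts, whereas every centered ellipsoid needs $\Omega(t^2/\log t)$ under every feature map.

## 6 Lower Bounds for ReLU Networks

### 6.1 Arbitrary Convex Reformulations

**Corollary 6.1 (Three Neurons).** *For all large $d$, there are a pool in $\mathbb R^d$ and a class of two-layer, three-neuron ReLU classifiers with $\Lambda=O(d^2)$ such that every lift satisfies*
$$T_\eta+b\ge\eta\,2^{cd}.$$

*Proof.* See Appendix E.1.

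The halving algorithm learns this class with $O(d^2)$ mistakes. The pool has $2^{O(d^2)}$ points, so no lift of bounded bias can guarantee pool error $\exp(-T/\operatorname{poly}(d))$ for its $\eta$-centers. This remains true for $\eta$ as small as $2^{-cd/2}$.

For networks with a margin, we obtain the exponent up to logarithmic factors. Let $\mathcal N_m$ consist of the signs of networks $f(x)=\sum_{j=1}^m\alpha_j\langle w_j,x\rangle_+$ on $X=\{\pm1\}^d\times\{1\}$ that satisfy $|f|\ge1$ on $X$ and $\sum_j|\alpha_j|\|w_j\|_1\le4m^2$.

**Corollary 6.2 (Dependence on Width).** *Let $6\le m\le\sqrt d$. The minimum of $T_{1/4}$ for $\mathcal N_m$, over all lifts with $b\le1$, lies between $c\,d^{(m-5)/8}$ and $d^{Cm\log^2m}$.*

*Proof.* See Appendix E.1.

### 6.2 Activation Constraints Added with Each Query

Now let each query add all constraints (3) along with its label cut. Define certificates using the resulting region and the predictor (2). We take sampled patterns $D_i(x)=\mathbb 1\{\langle g_i,x\rangle\ge0\}$ with independent standard Gaussian gates $g_i$, and allow queries anywhere on the sphere. One query now adds $2P+1$ halfspaces, but the bound does not depend on $P$.

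**Theorem 6.3.** *Let $d\ge2$, and let $X\subset\mathbb R^d$ consist of unit vectors with $1-\langle x,x'\rangle^2\ge\Delta^2$ for $x\ne x'$, where $0<\Delta\le1$. Fix $P,T\ge1$. With probability at least $0.99$ over the gates, every class with $\eta$-certificates of at most $T$ queries satisfies*
$$\operatorname{sr}(\mathcal H)\le C\,T^9d^3\Delta^{-3}\eta^{-2}\Lambda.$$

*Proof.* See Appendix E.2.

For example, the parities on $d$ bits have width at most $d+1$ and sign-rank at least $2^{d/2}$. Their normalized pool admits $\Delta^2=2/(d+1)$. For constant $\eta$, they therefore need $2^{\Omega(d)}$ queries, however many patterns are sampled.

## 7 Examples

We first show that no bound for all lifts can hold at $\eta=0$. An arbitrarily small perturbation of the ball can encode the halving algorithm in its exact centers.

**Proposition 7.1 (Exact Centers).** *Every class on $n\ge2$ points has a lift with $K=-K\subset\mathbb R^n$ arbitrarily close to $\mathcal B_2$, in which the exact center of gravity makes at most $\log_2(2|\mathcal H|)$ mistakes on any sequence of pool counterexamples.*

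The bias term is also needed.

**Proposition 7.2 (Unbounded Bias).** *Every class can be extended to $|\mathcal H|$ additional pool points so that it has a lift with $T_{1/4}\le1$. The body is a simplex with a vertex at the origin.*

*Proofs.* See Appendix F.

## 8 Conclusion and Limitation

We have shown that sign-rank limits every cutting-plane learner with bounded bias and approximate centers of gravity. Replacing the Euclidean ball can save a square root in the number of cuts and essentially no more.

The results have four limitations:

1. They concern the homogeneous cuts used in the active classification algorithms of Zhang et al. They do not cover unit-margin cuts, regression or a final regularized solve.
2. They do not treat analytic centers, or the exact center of gravity in that paper's particular lift.
3. Theorem 6.3 assumes two layers and Gaussian gates. Exhaustive patterns and deeper lifts are covered when the activation constraints are omitted or imposed in advance.
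4. They concern correctness on the whole pool, and do not exclude reaching constant error quickly.

Prior work is discussed in Appendix A.

## A Prior Work

**Cutting-Plane Learning.** Maass and Turán (1994) learned halfspaces by cutting planes, and Louche and Ralaivola (2015) developed an active version. The closest work is Zhang et al. (2025), which combines that scheme with the convex reformulations originating in Pilanci and Ergen (2020). Our lower bounds are compatible with its volume estimate. We know of no earlier lower bound of this kind on the number of cuts, valid for arbitrary bodies in arbitrary dimension.

**Linear and Convex Representations.** Ben-David et al. (2002) bound the dimension and margin of linear representations. Chornomaz et al. (2024) bound the dimension of reductions to convex optimization. Daniely et al. (2014) treat convex surrogate losses in agnostic learning. Sign-rank does not limit learners in general: statistical-query and gradient-based learners can beat it superpolynomially (Patel, 2026; Barzilai, 2026). The sign-rank lower bounds used here are all quoted. Our contribution is their relation to the number of cuts.

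**Active Learning.** Zhu and Nowak (2022) and Diakonikolas et al. (2026) prove information-theoretic label lower bounds for ReLU models, based on the difficulty of finding informative points. Our bounds persist when such points are supplied for free, a setting in which halving is efficient (Littlestone, 1988).

**Techniques.** Lemma 4.2 extends the random projection argument of Arriaga and Vempala (1999) to target-dependent exceptional subspaces. The upper bound in Corollary 6.2 uses the rational approximation method of Beigel et al. (1995) and Klivans and Servedio (2008). Moving a gate across one hyperplane, as in Appendix E.2, is familiar from Gram matrix bounds such as those of Oymak and Soltanolkotabi (2020).

## B Key Theorems

We use the following known results.

**(B1)** (Lovász and Vempala, 2007, Section 5.) Marginals, convolutions and convex restrictions preserve log-concavity. A real log-concave variable $Y$ of mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|\ge t]\le e^{1-t}$. Hence $\Pr[Y\ge-s]\le1-1/e+s$ for $s\ge0$.

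**(B2)** (Slicing; Klartag and Lehec, 2024.) There is an absolute $L\ge1$ such that every log-concave density $p$ on $\mathbb R^k$ with identity covariance has $\|p\|_\infty\le L^k$. Also $\|p\|_\infty\ge(2\pi e)^{-k/2}$, since the Gaussian maximizes entropy.

**(B3)** (Kannan et al., 1995.) In every direction, a convex body in $\mathbb R^d$ lies within $d+1$ standard deviations of its center of gravity.

**(B4)** (Naszódi, 2015.) If convex sets in $\mathbb R^r$ have an intersection of volume $v>0$, then some at most $2r$ of them have an intersection of volume at most $Ce^rr^{2r}v$.

**(B5)** A sign matrix with $N$ orthogonal rows has sign-rank at least $\sqrt N$ (Forster, 2002). There are $N\times N$ sign matrices of sign-rank at least $cN$ (Alon et al., 1985).

**(B6)** (Bun and Juvekar, 2026, Theorem 1.2.) For a suitable $R=2^{\Theta(k)}$, index rows by $(a_1,a_2)$ and columns by $(z_1,z_2)$, with all four vectors in $\{-R,\dots,R\}^k$. The matrix recording whether both $\langle a_1,z_1\rangle\le0$ and $\langle a_2,z_2\rangle\le0$ has sign-rank $2^{\Omega(k)}$.

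**(B7)** (Newman, 1964.) For $0<\delta<1/2$, a rational function of degree $O(\log^2(1/\delta))$, with positive denominator on $[-1,1]$, approximates $(t)_+$ there within $\delta$.

**(B8)** (Goldberg and Jerrum, 1995.) A family of sets with $k$ real parameters, whose membership test uses $\ell$ arithmetic operations and comparisons, has VC dimension $O(k\ell)$. By uniform convergence, $Ck\ell/\alpha^2$ samples then estimate all their probabilities within $\alpha$, with probability at least $0.99$.

## C Deferred Proofs in Section 4

### C.1 Proof of Theorem 4.1

Note that $b\ge\log2$, so $T+1\le\tau$. Let $V$ be any $k$-dimensional subspace containing the normals of the cuts, and let $q$ be the marginal density of $\mu$ on $V$. Under $\nu$, the projection $Z$ of $\theta$ onto $V$ has the law of $q$ conditioned on a cone $\Gamma$. We repeatedly use the midpoint inequality $\sqrt{q(z)q(w)}\le q((z+w)/2)$.

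**The cone stays in the bulk.** We claim that
$$\mathbb E\sqrt{\|q\|_\infty/q(Z)}\le4^ke^b.\tag{5}$$
Since $\Gamma$ is invariant under scaling,
$$\int_\Gamma\sqrt{q(0)q(z)}\,dz\le\int_\Gamma q(z/2)\,dz=2^k\int_\Gamma q.$$
Thus $\mathbb E\sqrt{q(0)/q(Z)}\le2^k$.

Integrating the midpoint inequality over $z$ and taking the supremum over $w$ gives $\int\sqrt q\le2^k/\sqrt{\|q\|_\infty}$. The convex set $\{q>q(0)\}$ omits the origin. Hence $q\le q(0)$ on some open halfspace with the origin on its boundary. Bounding the mass of this halfspace gives
$$e^{-b}\le\sqrt{q(0)}\int\sqrt q\le2^k\sqrt{q(0)/\|q\|_\infty}.$$
The two estimates imply (5).

**The mean.** Take $V$ to be spanned by the normals and the mean $\bar\theta$ of $\nu$. Then $k\le\tau$ and $\bar\theta=\mathbb EZ$. Let $m$ be the mean of $q$. If $m\ne0$, the halfspace $\{\langle z,m\rangle\le0\}$ has mass at most $e^{1-|m|}$ by (B1). Therefore $|m|\le1+b$.

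Fix $z\ne m$, and integrate the midpoint inequality over $\{w:\langle w-m,z-m\rangle\ge0\}$. This halfspace has mass at least $1/e$. Each resulting midpoint lies at least $|z-m|/2$ beyond $m$ in the direction of $z-m$. Using $\sqrt q\ge q/\sqrt{\|q\|_\infty}$ and (B1), we obtain
$$e^{-1}\sqrt{q(z)/\|q\|_\infty}\le2^ke^{1-|z-m|/2}.$$
With (5), this gives $\mathbb Ee^{|Z-m|/2}\le8^ke^{b+2}$. By Jensen's inequality,
$$|\bar\theta|\le(1+b)+2(k\log8+b+2)\le13\tau.$$

**The covariance.** Put $\varepsilon=10^{-6}L^{-2}$, and suppose at least $2\tau$ eigenvalues are below $\varepsilon^2$. Now take $V$ of dimension $k=\tau$. The span of the exceptional eigenvectors meets $V^\perp$ in dimension at least $k$. Choose a $k$-dimensional subspace $F$ of that intersection, and let $Y$ be the projection of $\theta\sim\nu$ onto $F$.

We have $\mathbb E|Y-\mathbb EY|^2\le k\varepsilon^2$. By Markov's inequality, (5), (B2) and $b\le k$, each of the events
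$$|Y-\mathbb EY|\le2\varepsilon\sqrt k,\qquad q(Z)\ge q_0:=\frac{(2\pi e)^{-k/2}}{16\,(16e^2)^k}$$
has probability at least $3/4$.

Let $p$ be the marginal density of $\mu$ on $V\oplus F$. The cuts depend only on $Z$. Hence, under $\nu$, the conditional density of $Y$ given $Z=z$ is still $p(z,\cdot)/q(z)$. On the second event, (B2) bounds this density by $L^{2k}/q_0$. The ball in the first event has volume at most $(2\varepsilon)^k(2\pi e)^{k/2}$. Both events hold with probability at least $1/2$, so
$$\frac12\le16\,(64\pi e^3L^2\varepsilon)^k<\frac1{10}.$$
This is a contradiction. ∎

### C.2 Proof of Lemma 4.2

Let $k=r+\lceil4\Lambda/\gamma^2\rceil$, and let $G$ be a $k\times D$ standard Gaussian matrix. We use the features $G\phi(x)$.

Fix $h$. Enlarge $W_h$ to contain $\theta_h$, which preserves the hypothesis and gives dimension $s\le r+1$. Let the columns of $B$ be an orthonormal basis of $W_h$, beginning with $\theta_h/|\theta_h|$. Put
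$$A=GB,\qquad w_h=A(A^\top A)^{-1}B^\top\theta_h.$$
If $v$ is the component of $\phi(x)$ orthogonal to $W_h$, then
$$\langle w_h,G\phi(x)\rangle=\langle\theta_h,\phi(x)\rangle+\langle w_h,Gv\rangle.$$
The vector $Gv$ is independent of $A$. Also $|w_h|^2=|\theta_h|^2/Q$, where $Q$ is the squared distance from the first column of $A$ to the span of the others. Thus $Q\sim\chi^2_{k-s+1}$.

If $v=0$, the sign is correct. Otherwise, an error requires $h(x)\langle w_h,Gv\rangle<-\gamma|v|$. This has probability at most
$$\mathbb Ee^{-\gamma^2Q/2}=(1+\gamma^2)^{-(k-s+1)/2}\le e^{-\gamma^2(k-r)/4}\le e^{-\Lambda}.$$
A union bound over all pairs $(h,x)$ finishes the proof. ∎

## D Deferred Proofs in Section 5

### D.1 Proof of Theorem 5.1

Assume $T=T_\eta$ and $b$ are finite. Project the uniform measure on $K$ onto $\operatorname{span}\phi(\mathcal X)$. Apply a linear map that makes its covariance the identity, and apply the inverse transpose to the features. Predictions and bias are unchanged, and the new features do not depend on the target.

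Apply Theorem 4.1 to a certificate for each $h$. By (1) and (4), the conditional mean divided by $13\tau$ satisfies Lemma 4.2 with $r=2\tau$ and $\gamma=\eta\varepsilon/(13\tau)$. Since $\tau\le3(T+b)$,
$$\operatorname{sr}(\mathcal H)\le C(T+b)^2\Lambda/\eta^2.$$

For a centered ellipsoid, transform $K$ into a ball with identity covariance. Necessarily $T\ge1$. Let $V$ be the span of the normals of a certificate, and write $\theta=Z+Y$ with $Z\in V$ and $Y\in V^\perp$.

By rotational invariance, $Z/|Z|$ is independent of $(|Z|,Y)$. The cuts depend only on $Z/|Z|$, so they preserve the law of $(|Z|,Y)$. They also preserve the symmetry $Y\mapsto-Y$. Therefore
$$|\bar\theta|^2\le\mathbb E|Z|^2\le T,\qquad\operatorname{Var}\langle\theta,v\rangle\ge\operatorname{dist}(v,V)^2.$$
Lemma 4.2 with $r=T$ and $\gamma=\eta/\sqrt T$ gives $\operatorname{sr}(\mathcal H)\le6T\Lambda/\eta^2$. ∎

### D.2 Proof of Corollary 5.2

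For each $h$, some $S$ has conditional success probability at least $3/4$. Put $\eta=1/(10\sqrt M)$, and suppose (1) fails at $x$. The returned prediction at $x$ is log-concave, with the same mean as $f_\theta(x)$ and with variance divided by $M$. By (B1), it is correct with probability at most $1-1/e+1/10<3/4$. Hence $S$ is an $\eta$-certificate, and Theorem 5.1 applies. ∎

### D.3 Proof of Theorem 5.3

**The Euclidean ball.** Use a sign representation in $\mathbb R^r$. Fix $h$, and let $v>0$ be the volume left by cutting at every pool point. Apply (B4) to the ball and these halfspaces. This gives at most $2r$ cuts that leave volume at most $Ce^rr^{2r}v$.

As long as some $1/4$-center errs, cut at one of its errors. Each such cut multiplies the volume by less than $0.89$, and the volume never falls below $v$. The process stops after $O(r\log(2r))$ cuts.

**The $\ell_1$ ball.** Let $A$ be an $N\times N$ sign matrix of sign-rank at least $cN$, as in (B5). The pool consists of points $i\in[N]$ and $(j,l)\in[N]\times[t]$. Target $h_j$ equals $A_{ji}$ at $i$ and $+1$ at every pair. The parameters are $\lambda\in\mathbb R^N$, $\zeta\in\mathbb R$ and $\xi\in\mathbb R^{N\times t}$. Set
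$$f(i)=\sum_jA_{ji}\lambda_j,\qquad f(j,l)=\frac4t(\lambda_j+\zeta)+\xi_{jl}.$$
For $h_j$, cut at $(j,1),\dots,(j,t)$. Every interior point of the region is correct at these $t$ points.

For the remaining points, it suffices to prove
$$h_j(x)\,\mathbb Ef(x)\ge\frac{ct}{\sqrt N}\sqrt{\mathbb Ef(x)^2}.\tag{6}$$
We may replace the uniform measure on $\mathcal B_1$ by independent coordinates of density $e^{-|u|}/2$. Indeed, the latter vector has the law of $RU$, where $U$ is uniform in $\mathcal B_1$ and $R>0$ is independent. Homogeneous cuts preserve this independence. Since $(\mathbb ER)^2\le\mathbb ER^2$, inequality (6) for $RU$ implies (6) for $U$.

Let $F$ be the distribution function of one coordinate. After the cuts, $s=\lambda_j+\zeta$ has density proportional to
$$(1+|s|)e^{-|s|}F(4s/t)^t.$$
Its logarithmic derivative is $-s/(1+|s|)+4(F'/F)(4s/t)$. Here $(F'/F)(u)$ equals $1$ for $u\le0$ and $1/(2e^u-1)$ for $u\ge0$. The derivative is therefore at least $1$ for $s\le t/16$, and at most $-1/2$ for $s\ge t$.

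It follows that $(t/16-s)_+$ and $(s-t)_+$ are stochastically dominated by exponentials of means $1$ and $2$. Thus $\mathbb Es\ge t/32$ and $\mathbb Es^2\le Ct^2$. Given $s$, the density of $\lambda_j$ is constant between $0$ and $s$ and decays at rate $2$ outside. Consequently,
$$\mathbb E\lambda_j=\mathbb E\zeta\ge t/64,\qquad\mathbb E\lambda_j^2=\mathbb E\zeta^2\le Ct^2.$$

Coordinates with first index $j'\ne j$ remain independent, with mean $0$ and variance $2$. At a point $i$, the signed mean is thus at least $t/64$, and the second moment is at most $Ct^2+2N\le CN$. At $(j',l)$ with $j'\ne j$, the mean is at least $1/16$ and the second moment is at most $C$. Since $t\le\sqrt N$, both cases give (6). ∎

## E Deferred Proofs in Section 6

### E.1 Proofs of Corollaries 6.1 and 6.2

**Three neurons.** Use (B6) with $k=\lfloor(d-1)/2\rfloor$ and inputs $x=(z_1,z_2,1)$, padded by a zero if necessary. Both $s=1/2-\langle a_1,z_1\rangle$ and $t=1/2-\langle a_2,z_2\rangle$ are linear in $x$. The target is the sign of
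$$\min(s,t)=(s)_+-(-s)_+-(s-t)_+.$$
There are $2^{O(d^2)}$ points and targets, so Theorem 5.1 proves Corollary 6.1. ∎

**Lower bound for width $m$.** Let $s$ be the sum of $k=m-1$ chosen bits. Their parity equals
$$(-1)^k\Big[(1)_+-(s+k)_++2\sum_{j=1}^{k-1}(-1)^{j+1}(s+k-2j)_+\Big].$$
This network has $m$ neurons and total weight at most $1+4k^2\le4m^2$. The parities form an orthogonal subclass of $\mathcal N_m$ with $\Lambda=O(d)$. By (B5) and Theorem 5.1,
$$T_{1/4}+1\ge c\binom d{m-1}^{1/4}d^{-1/2}\ge c\,d^{(m-5)/8}.$$
Since $T_{1/4}\ge1$, the lower bound follows.

**Upper bound for width $m$.** Normalize each $\|w_j\|_1$ to $1$, and apply (B7) with $\delta=1/(8m^2)$. This changes the output by at most $1/2$. Clearing the positive denominators gives a polynomial of degree $O(m\log^2m)$ with the same signs. Hence $\operatorname{sr}(\mathcal N_m)\le d^{O(m\log^2m)}$, and Theorem 5.3 applies. ∎

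### E.2 Proof of Theorem 6.3

Write $w=(u_i-u_i')_i$ and $\phi(x)=(D_i(x)x)_i$. Then $f(x)=\langle w,\phi(x)\rangle$ and $|\phi(x)|^2\le P$. Put
$$\alpha=\frac{\Delta}{48T},\qquad\rho=\frac{\alpha}{2T\sqrt d}.$$
If $P\le CT^2d^2/\alpha^2$, the claim follows from $\operatorname{sr}(\mathcal H)\le Pd$. Assume $P$ is larger.

**Many gates are useful.** Let $S$ be a set of at most $T$ unit vectors. Let $Q\subseteq X$ have $4T$ points, and let $a\in\mathbb R^Q$ be a unit vector. Put
$$v(g)=\sum_{x\in Q}a_x\mathbb 1\{\langle g,x\rangle\ge0\}\,x.$$
Call $g$ *useful* if $|v(g)|^2\ge1/(16T)$ and $\langle g,x\rangle^2\ge\rho^2|g|^2$ for every $x\in S$.

Choose $x_0\in Q$ with $|a_{x_0}|\ge1/(2\sqrt T)$. Decompose a Gaussian gate as $g=g_\perp+tx_0$, and put $\delta=\Delta/(8T)$. For $x\in Q\setminus\{x_0\}$, the variable $\langle g_\perp,x\rangle$ has standard deviation at least $\Delta$. With probability at least $1/2$, all these variables exceed $\delta$ in absolute value.

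On that event, as $t$ ranges over $(-\delta,\delta)$, the vector $v(g)$ takes two values that differ by $a_{x_0}x_0$. One of them has norm at least $1/(4\sqrt T)$. The first condition for usefulness therefore has probability at least $\delta/6=\alpha$. The second fails with probability at most $T\rho\sqrt d=\alpha/2$.

These sets have $O(Td)$ parameters and membership tests of length $O(Td)$. By (B8), with probability at least $0.99$, there are at least $\alpha P/4$ useful gates for every $(S,Q,a)$ simultaneously. Assume this event.

**Covariance after the activation constraints.** Fix a certificate $S$. Scale the initial ball to have identity covariance, and first impose only (3). The law of $w$ is then symmetric and log-concave.

The constraints form a product cone $\prod_i(\Gamma_i\times\Gamma_i)$. A standard Gaussian is a uniform point of the scaled ball times an independent positive scalar of second moment $1$. Hence
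$$\Sigma:=\operatorname{Cov}(w)=\operatorname{diag}(2\Sigma_1,\dots,2\Sigma_P),$$
where $\Sigma_i$ is the covariance of a standard Gaussian conditioned on $\Gamma_i$. This conditioning preserves the law of the norm, so $\Sigma_i\preceq dI$.

If $g_i$ is useful, then $\Gamma_i\cap\mathcal B_2$ contains a ball of radius $\rho/2$. By (B3), its uniform measure has variance at least $\rho^2/(4(d+1)^2)$ in every direction. The conditioned Gaussian is such a uniform point times an independent scalar of second moment $d+2$. Thus $\Sigma_i\succeq\rho^2I/(8d)$.

Put $\psi=\Sigma^{1/2}\phi$. Summing over useful gates gives, for every $Q$ and $a$,
$$\Big|\sum_{x\in Q}a_x\psi(x)\Big|^2=2\sum_iv(g_i)^\top\Sigma_iv(g_i)\ge\kappa P,\qquad\kappa=\frac{c\Delta^3}{T^6d^2}.\tag{7}$$

**The label cuts.** Apply Theorem 4.1 to $\Sigma^{-1/2}w$, with $\tau\le2T$. The final mean satisfies $|\bar w|\le26T\sqrt{2d}$. By (1) and (4), there is a subspace $W$ of dimension less than $4T$ with
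$$h(x)\langle\bar w,\phi(x)\rangle>\eta\varepsilon\operatorname{dist}(\psi(x),W).$$

Let $X_0$ consist of the pool points with $\operatorname{dist}(\psi(x),W)^2<\kappa P/(4T)$. If $X_0$ contained $4T$ points, their projections onto $W$ would have a linear dependence $a$ of unit norm. Cauchy–Schwarz would then contradict (7). Hence $|X_0|<4T$.

Outside $X_0$, the signed prediction exceeds $\eta\varepsilon\sqrt{\kappa/(4T)}\,|\phi(x)|$. On $X_0$, it is positive. Lemma 4.2 therefore applies to the fixed features $\phi$, with
$$W_h=\operatorname{span}\phi(X_0),\qquad\gamma^2=\frac{c\eta^2\kappa}{T^3d}.$$
Substituting $\kappa$ proves the theorem. ∎

## F Deferred Proofs in Section 7

**Proof of Proposition 7.1.** Use $f_\theta(x)=\theta_x$ on $\mathbb R^X$, and let $\mathcal H'=\mathcal H\cup-\mathcal H$. For each $h\in\mathcal H'$, place the same smooth, nonnegative, nonzero, rotationally symmetric bump on the unit sphere at $h/\sqrt n$. Choose its support small enough to lie in the open orthant of $h$. Let $g$ be the sum of these bumps.

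Define $K$ by the radial function $(1+\delta g)^{1/(n+1)}$. It is symmetric and converges to the ball in $C^2$ as $\delta\to0$. It is therefore convex for small $\delta>0$.

Let $\Omega_S$ be the part of the sphere satisfying the cuts. At an unqueried point $x$,
$$\int_{K_S}\theta_x\,d\theta=\frac1{n+1}\int_{\Omega_S}\omega_x(1+\delta g(\omega))\,d\omega=\beta\sum_{h\in\mathcal H'\text{ consistent with }S}h(x)$$
for some $\beta>0$. Indeed, the constant term vanishes by reflecting $\omega_x$, and each bump lies wholly inside or outside $\Omega_S$.

The center thus takes a majority vote at unqueried points and is correct at queried points. Each error removes at least half of the consistent members of $\mathcal H'$. ∎

**Proof of Proposition 7.2.** For each $h$, add a point $x_h$ at which only $h$ is positive. Take
$$K=\Big\{p\in\mathbb R^{\mathcal H}:p\ge0,\ \sum_hp_h\le1\Big\},\qquad\phi(x)=(h(x))_h.$$
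After the single cut $(x_h,+1)$, every interior point satisfies $p_h>\sum_{h'\ne h}p_{h'}$. It therefore predicts $h$ on the whole pool. ∎
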